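\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite,algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\II}{\mathcal I}
\newcommand{\RR}{\mathcal R}
\newcommand{\dist}{{\rm dist}}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\im}{{\rm Im}\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}[1]{\|#1\|_{\rm sp}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Phaseless recovery from a random start using the sketched Gauss-Newton method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that Gauss-Newton iterations alone, with no spectral initialization and no fresh measurements, recover a real or complex $n$-dimensional signal from $O(n)$ Gaussian phaseless measurements. The algorithm discards a small fixed fraction of the largest measurements, takes full steps, and solves each linearized problem through a Gaussian sketch with $O(n)$ rows. From a uniformly random start it reaches accuracy $\epsilon$ in $O(\log n+\log\log\frac1\epsilon)$ iterations, with any prescribed probability less than one. Starting from the brightest of $n$ additional sensing vectors reduces the failure probability to $O(n^{-10})$. The published guarantees for the Gauss-Newton method in this problem are local and need a superlinear number of measurements. Our main tool is a change-of-measure inequality that controls the bias caused by reusing data, without comparing nearby trajectories.
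\end{abstract}
\begin{IEEEkeywords}
phase retrieval, Gauss-Newton method, random initialization, sketching, quadratic convergence.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Phaseless Recovery Problem}
\IEEEPARstart{M}{any} detectors record the intensity of a wave and lose its phase. The resulting {\em phaseless recovery problem}, or phase retrieval, asks for a signal $z\in\HH^n$ ($\HH=\R$ or $\C$), up to a unimodular factor, given
\[
y_j=|a_j^*z|^2,\qquad j=1,\ldots,m.
\]
Order $n$ measurements are necessary. For Gaussian sensing vectors $a_j$ this order is attained by PhaseLift \cite{CL}, at the price of a semidefinite program in $n\times n$ matrices. Cheaper algorithms compute a spectral estimate and then refine it. Alternating minimization \cite{NJS}, Wirtinger flow \cite{WF} and truncated Wirtinger flow \cite{TWF} are of this kind. They are proved to converge linearly, the last one with $m=O(n)$.

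Gao and Xu \cite{GX} proposed to refine the estimate by the Gauss-Newton method. For real signals they proved quadratic convergence under {\em re-sampling}, which means that each iteration uses a new block of $O(n\log n)$ measurements. Accuracy $\epsilon$ then costs $O(n\log n\log\log\frac1\epsilon)$ measurements, although their initializer needs only $O(n)$. They left the complex case open. Huang \cite{Huang} treated complex signals without re-sampling when $m\ge Cn\log^3n$, with an error recursion that is quadratic up to a small linear term. Huang and Wang \cite{HW} studied coded diffraction patterns with polylogarithmically many masks. Duchi and Ruan \cite{DR} obtained quadratic convergence with $m=O(n)$ for the prox-linear method, whose steps solve nonsmooth convex programs. All these results require a start close to the signal.

Other work removes the spectral stage. A trust-region method succeeds in polynomially many steps when $m\ge Cn\log^3n$ \cite{SQW}. Randomly initialized gradient descent needs $O(\log\frac n\epsilon)$ steps for real signals when $m\ge Cn\log^{13}m$ \cite{CCFM}. With new measurements at every step, a large class of iterations can be followed from a random start \cite{CPT}. Two first-order methods were recently analyzed with $m=O(n)$ in the real case: gradient descent for a truncated model from a small random start \cite{KJW}, and approximate message passing, which reaches any fixed accuracy above a sharp threshold \cite{CSX}. None of these results gives the $\log\log\frac1\epsilon$ dependence together with $O(n)$ measurements.

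\subsection{Our contribution}
We show that both the spectral stage and the new measurements can be dispensed with. In place of a new block of measurements, each iteration draws a block of $O(n)$ random linear combinations of the same $m=O(n)$ equations. The largest measurements are discarded once, as in \cite{TWF}. We prove that the resulting full-step iteration, started at a random point, satisfies
\[
\dist(x_k,z)\le 2^{-2^{k-k_0}}\|z\|\qquad\text{for all }k\ge k_0=O(\log n).
\]
To our knowledge, this is the first guarantee for phase retrieval that combines the optimal order of measurements, an uninformative start and doubly exponential convergence.

The difficulty lies at the beginning. A random point has correlation about $n^{-1/2}$ with $z$, whereas uniform concentration with $m=O(n)$ leaves errors of constant size. Moreover, the derivative of the Gauss-Newton map involves $\max_j|a_j^*\delta|$, where $\delta$ is the step, and there is no dimension-free bound on this quantity. This obstructs the usual comparison of nearby trajectories over $\log n$ steps. Our second contribution is an inequality that compares the {\em laws} of trajectories instead. It shows that an iterate can be biased along $z$ only to the extent that earlier iterates have revealed the signs of the numbers $a_j^*z$. The inequality applies to any randomized iteration with transition densities.

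Flipping these signs is an idea of \cite{CCFM}, where it is used in a pathwise coupling. Bounding the bias of an adaptive procedure by the information it has used goes back to \cite{RZ}, and to \cite{PJL} for noisy iterations. Sketched least squares and sketched Newton steps are standard \cite{Sar,PW}, as is the use of noise to leave saddle points \cite{Jin}. Separating a small set of large measurements from the rest is also used in \cite{HW}. The new point is to bound the revealed information by the past correlations themselves, so that geometric growth of the correlation sustains itself.

\subsection{Notations}
The vectors $a_j$ are independent, with law $\mathcal N(0,I)$ if $\HH=\R$ and $\mathcal N(0,I/2)+i\mathcal N(0,I/2)$ if $\HH=\C$. We put $\beta=2$ in the real case and $\beta=1$ in the complex case. The matrix $A$ has rows $a_j^*$, the submatrix $A_S$ keeps the rows in $S$, and $h[j]:=a_j^*h$.

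We regard $\HH^n$ as a Euclidean space of real dimension $d\in\{n,2n\}$ with $\ip xh=\re x^*h$, and $^\top$ is the adjoint for this inner product. We write $z^\perp=\{v:z^*v=0\}$ and $\dist(x,z)=\min\{\|x-\zeta z\|:\zeta\in\HH,\ |\zeta|=1\}$. The algorithm commutes with scaling, so from now on $\|z\|=1$.

The letters $C,c$ denote positive absolute constants that may change from line to line. In the proofs, $O(t)$ is a number or vector of size at most $Ct$. The constants $C_1,c_1>0$ may also depend on the parameters $\gamma,Y,\alpha$ introduced below. {\em With high probability} means with probability at least $1-C_1e^{-c_1n}$.

\subsection{Organization}
Section II proves the change-of-measure inequality. Section III describes the algorithm and states its convergence properties. The longer proofs are collected in the Appendix.

\section{Iterations that Reuse Data}

\subsection{Hidden signs}
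Let $s$ be uniform on $\{\pm1\}^m$. Given $s$, let $x_0,x_1,\ldots$ be a Markov chain in $\R^d$ with a fixed initial point and positive transition densities $p_{s,k}(x,\cdot)$. Let $p^0_k(x,\cdot)$ be any positive transition densities that do not depend on $s$. Let $\psi:\R^d\to\C^m$ be any measurable map that does not depend on $s$. Set
\[
D_k=\log\int\frac{p_{s,k}(x_k,x')^2}{p_k^0(x_k,x')}\,dx',\qquad
N_k=\frac1m\sum_{j=1}^ms_j\psi_j(x_k),\qquad
\Psi_k^2=\frac1m\sum_{j=1}^m|\psi_j(x_k)|^2.
\]
If $x_k$ were independent of $s$, then $N_k$ would be of order $\Psi_k/\sqrt m$. The R\'enyi divergence $D_k$ measures how much step $k$ reveals about $s$.

\subsection{A bound on the bias}
\begin{theorem}\label{th:signs}
For every $t>0$, with probability at least $1-4e^{-t}$,
\begin{equation}\label{eq:bias}
|N_k|^2\le\frac{4\Psi_k^2}{m}\Big(\sum_{i<k}D_i+2t+2k\Big)\qquad\text{for all }k\ge0.
\end{equation}
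\end{theorem}
\begin{IEEEproof}
Identify $\C$ with $\R^2$. Fix $\psi_1,\ldots,\psi_m$, not all zero, and put $V=\sum_j|\psi_j|^2$ and $\Sigma=\sum_j\psi_j\psi_j^\top$. For a standard Gaussian $g\in\R^2$, the bound $\cosh u\le e^{u^2/2}$ gives
\[
\E_s\exp\frac{|\sum_js_j\psi_j|^2}{4V}
=\E_g\E_s\exp\frac{\ip g{\sum_js_j\psi_j}}{\sqrt{2V}}
\le\E_g\exp\frac{g^\top\Sigma g}{4V}
=\det\Big(I-\frac{\Sigma}{2V}\Big)^{-1/2}\le\sqrt2.
\]
Let $\Lambda_k=\prod_{i<k}p_{s,i}(x_i,x_{i+1})/p_i^0(x_i,x_{i+1})$. Weighting by $\Lambda_k^{-1}$ makes $(x_0,\ldots,x_k)$ independent of $s$. Hence, with $0/0=0$,
\[
\E\big[\Lambda_k^{-1}\exp\big(m|N_k|^2/(4\Psi_k^2)\big)\big]\le\sqrt2.
\]
Successive conditioning gives $\E[\Lambda_k\exp(-\sum_{i<k}D_i)]\le1$. By Markov's inequality, both random variables are at most $e^{t+k}$ for all $k$, except with probability $(1+\sqrt2)\sum_ke^{-t-k}\le4e^{-t}$. Multiplying the two bounds and taking logarithms proves (\ref{eq:bias}).
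\end{IEEEproof}

\begin{remark}
In our application $s_j$ is the sign of $a_j^*z$, and $N_k$ is the part of the update along $z$ that is not proportional to $q_k=z^*x_k$. A sketch with $b$ rows gives $D_k\le C+Cb(|q_k|^2+|N_k|^2)$. If $\Psi_k^2$ is much smaller than $m/b$ and $|q_k|$ has grown geometrically so far, then (\ref{eq:bias}) makes $|N_k|$ a small fraction of $|q_k|$, and the growth continues.
\end{remark}

\section{Sketched Gauss-Newton Method}

\subsection{Gauss-Newton iteration}
Fix a level $Y$, and put $\lambda^2=\frac1m\sum_jy_j$ and $\II=\{j:y_j\le Y\lambda^2\}$. For $x\in\HH^n$ define the real-linear map $T_x:\HH^n\to\R^{m+1}$ and the vector $\hat y\in\R^{m+1}$ by
\[
(T_xh)_j=\frac{\mathbf 1_{j\in\II}}{\sqrt m}\,\re\big(\overline{x[j]}\,h[j]\big),\quad
\hat y_j=\frac{\mathbf 1_{j\in\II}}{\sqrt m}\,y_j\quad(j\le m),\qquad
(T_xh)_{m+1}=\frac{\im x^*h}{\sqrt2},\quad\hat y_{m+1}=0.
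\]
The residual of the retained equations is $T_xx-\hat y$, and its Jacobian consists of the first $m$ rows of $2T_x$. The Gauss-Newton step is the vector $\delta$ minimizing $\|2T_x\delta+T_xx-\hat y\|$.

The last row vanishes in the real case. In the complex case the other rows annihilate $ix$, and the last row selects the step with $\im x^*\delta=0$. This is the minimal-norm step of \cite{GX}.

Substitute $w=x+2\delta$. Whenever $M_x:=T_x^\top T_x$ is invertible, the next iterate is
\begin{equation}\label{eq:G}
G(x)=\frac{x+w(x)}2,\qquad w(x)=M_x^{-1}Px,\qquad P:=\frac1m\sum_{j\in\II}y_ja_ja_j^*.
\end{equation}
Here $w(x)$ minimizes $\|T_xw-\hat y\|$, and we have used $T_x^\top\hat y=Px$. We denote the minimum by $\rho(x)$.

\subsection{Sketching in place of re-sampling}
\begin{algorithm}[H]
\caption{Sketched Gauss-Newton Method}\label{alg}
{\bf Input:} the data $(a_j,y_j)_{j\le m}$, a level $Y$, a sketch size $b$ and a unit vector $\hat x_0$.
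\begin{enumerate}
\item Compute $\lambda$ and $\II$, and set $x_0=\lambda\hat x_0$.
\item For $k=0,1,\ldots$, draw $\Phi_k\in\R^{b\times(m+1)}$ with independent $\mathcal N(0,1)$ entries and set
\[
x_{k+1}=x_k+\mathop{\rm argmin}_{\delta\in\HH^n}\big\|\Phi_k(2T_{x_k}\delta+T_{x_k}x_k-\hat y)\big\|.
\]
\end{enumerate}
{\bf Output:} the iterates $x_k$.
\end{algorithm}
If the minimizer is not unique, we take the one of least norm. The effect of the sketch has a simple exact description.

\begin{prop}\label{pr:law}
Suppose that $b\ge d$ and that $M_{x_k}$ is invertible. Given the data and the past, $x_{k+1}$ has the law of
\[
G(x_k)+\omega_k,\qquad\omega_k:=\frac{\rho(x_k)}{2\chi_k}M_{x_k}^{-1/2}g_k,
\]
where $g_k$ is standard Gaussian in $\R^d$ and $\chi_k^2$ is an independent chi-square variable with $b-d+1$ degrees of freedom.
\end{prop}
\begin{IEEEproof}
Drop the index $k$. The vector $\hat y-T_xw(x)$ has norm $\rho$ and is orthogonal to the range of $T_x$. Thus $\Phi T_x=ZM_x^{1/2}$ and $\Phi(\hat y-T_xw(x))=\rho g'$, where $Z\in\R^{b\times d}$ and $g'\in\R^b$ are independent and standard Gaussian. The sketched minimizer in the variable $w$ is therefore $w(x)+\rho M_x^{-1/2}Z^\dagger g'$.

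The vector $Z^\dagger g'$ is rotation invariant, and its squared norm has the law of $g^\top(Z^\top Z)^{-1}g$. The ratio $\|g\|^2/g^\top(Z^\top Z)^{-1}g$ is chi-square with $b-d+1$ degrees of freedom and is independent of $g$ \cite[Theorem 3.2.12]{Mui}. Hence $Z^\dagger g'$ has the law of $g/\chi$.
\end{IEEEproof}
In what follows we generate the iterates from the variables $g_k$ and $\chi_k$.

\subsection{Convergence property}
We take $b=\lceil\gamma n\rceil$ and $m=\lceil\alpha n\rceil$. The parameters are called {\em admissible} if $\gamma\ge\gamma_0$, $Y\ge Y_0(\gamma)$ and $\alpha\ge\alpha_0(\gamma,Y)$. The absolute constant $\gamma_0$ and the functions $Y_0,\alpha_0$ come from the proof, and none of them depends on $n$ or on the target accuracy.

\begin{theorem}\label{th:main}
There are absolute constants $C_0,c_0>0$ with the following property. Let $\gamma,Y,\alpha$ be admissible, let $z,\hat x_0\in\HH^n$ be fixed unit vectors, and put $\theta=|z^*\hat x_0|$. With probability at least
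\begin{equation}\label{eq:prob}
1-C_0\exp(-c_0b\theta^2)-C_1\exp(-c_1n),
\end{equation}
the iterates of Algorithm \ref{alg} satisfy
\begin{equation}\label{eq:main}
\dist(x_k,z)\le2^{-2^{k-k_0}}\qquad\text{for all }k\ge k_0:=\lceil C_0\log b\rceil.
\end{equation}
In particular, accuracy $\epsilon$ is reached in $O(\log n+\log\log\frac1\epsilon)$ iterations.
\end{theorem}

\begin{corollary}\label{cor}
Let $\gamma,Y,\alpha$ be admissible.
\begin{enumerate}
\item If $\hat x_0$ is uniform on the unit sphere, then (\ref{eq:main}) holds with probability at least $1-C\gamma^{-1/2}-C_1e^{-c_1n}$.
\item Take $n$ additional measurements, and let $\hat x_0$ be the direction of the sensing vector with the largest intensity among them. If $\gamma\ge40/c_0$, then (\ref{eq:main}) holds with probability at least $1-C_1n^{-10}$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
In both cases $\hat x_0$ is independent of $A$, and we average (\ref{eq:prob}). We may assume that $n$ is large. In the first case $\theta\ge|\ip z{\hat x_0}|$, and $\ip z{\hat x_0}$ has density at most $C\sqrt n$. Hence $\E e^{-c_0b\theta^2}\le C\sqrt{n/b}$.

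In the second case, each intensity exceeds $\frac12\log n$ with probability at least $n^{-1/2}$, so the largest one does with probability at least $1-e^{-\sqrt n}$. With high probability all the additional vectors have squared norm at most $2n$. Then $\theta^2\ge(\log n)/(4n)$ and $e^{-c_0b\theta^2}\le n^{-10}$.
\end{IEEEproof}

Theorem \ref{th:main} rests on the next two results, which describe the first and the last phase of the iteration.

\begin{theorem}\label{th:escape}
There is an absolute constant $q_*>0$ such that the following holds in the setting of Theorem \ref{th:main}, with probability at least (\ref{eq:prob}). The first index $\tau$ with $|z^*x_\tau|>q_*$ is at most $C\log b$, and
\[
\tfrac54|z^*x_k|\le|z^*x_{k+1}|\le C|z^*x_k|\qquad\text{for all }k<\tau.
\]
\end{theorem}

\begin{theorem}\label{th:local}
There is an absolute constant $\delta_0>0$ such that, for admissible parameters, the following holds with high probability. For every $x$ with $\Delta:=\dist(x,z)\le\delta_0$ we have $M_x\succeq I/9$,
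\[
\dist(G(x),z)\le\min\{\tfrac35\Delta,\ C\sqrt n\,\Delta^2\}\qquad\text{and}\qquad\rho(x)\le C\min\{\Delta,\ \sqrt n\,\Delta^2\}.
\]
\end{theorem}

\begin{remark}
The upper bound in Theorem \ref{th:escape} shows that Algorithm \ref{alg} does need order $\log n$ steps from a typical random start. Theorem \ref{th:local} is uniform in $x$ and does not involve the sketch. It therefore also shows that the deterministic iteration $x_{k+1}=G(x_k)$, started from a spectral estimate within distance $\delta_0$, converges quadratically with $m=O(n)$ and no re-sampling.
\end{remark}

\begin{remark}
Theorem \ref{th:main} concerns a fixed signal, and its constants are not optimized. Its proof uses both the trimming and the sketch, so it makes no claim about the plain iteration from a random start. For a single uniformly random start, the failure probability is an arbitrarily small constant. We do not prove that it tends to zero when $\gamma$ is fixed and $n\to\infty$.
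\end{remark}

\section{Appendix}
Throughout the proofs,
\[
\sigma=\gamma^{-1/2},\qquad\eta=1/Y,\qquad K=\alpha^{1/10},\qquad L=\lceil20n/K^2\rceil.
\]
The small absolute constants $q_*$ and $\delta_0$ are fixed first. Then $\sigma$ is taken small, then $\eta/\sigma^2$ small, and then $\alpha$ large in terms of $Y$. We may assume that $n$ is large in terms of all of these, by increasing $C_1$.

\subsection{Uniform estimates for one step}
The following seminorm measures how strongly a vector is aligned with a few sensing vectors:
\[
\spn h:=\max_{|S|\le L}\|A_Sh\|/\sqrt n.
\]
Put $S(x)=\{j\in\II:|x[j]|>K\}$. Let $T_x'$ be $T_x$ with the rows in $S(x)$ set to zero, and let $B_x=T_x'^\top T_x'$. A computation of Gaussian fourth moments shows that, without any truncation, the expectations of $M_x$ and $P$ are
\[
\bar M_xh=\tfrac\beta2\|x\|^2h+(1+\tfrac\beta2)\ip xhx,\qquad\bar P=I+\beta zz^*.
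\]
In the complex case, the last row of $T_x$ cancels the term $-\frac12(\im x^*h)^2$ in $\E(\re\overline{x[j]}h[j])^2$. Write
\[
q=z^*x,\qquad\ell=\|x\|,\qquad\kappa=|q|^2/\ell^2.
\]
The population versions of $w(x)$ and $G(x)$ are then
\begin{equation}\label{eq:pop}
\bar w(x)=\bar M_x^{-1}\bar Px=\mu(x)x+\frac{2q}{\ell^2}z,\qquad
\mu(x)=\frac{1-(2+\beta)\kappa}{(1+\beta)\ell^2},\qquad
\bar G(x)=\frac{x+\bar w(x)}2.
\end{equation}
The components of $\bar G(x)$ parallel and orthogonal to $x$ have lengths
\begin{equation}\label{eq:comp}
\frac12\Big(\ell+\frac{1+\beta\kappa}{(1+\beta)\ell}\Big)\ge\frac1{\sqrt{1+\beta}}\qquad\text{and}\qquad\frac{\sqrt{\kappa(1-\kappa)}}{\ell}.
\end{equation}

We use two standard facts \cite{Ver}. The singular values of an $r\times n$ standard Gaussian matrix with $r\le n$ lie within $C\sqrt r+t$ of $\sqrt n$, with probability at least $1-2e^{-ct^2}$. An average of $m$ independent variables with sub-exponential norm at most $B$ is within $t\le B$ of its mean, with probability at least $1-2e^{-cmt^2/B^2}$ (Bernstein's inequality).

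\begin{lemma}\label{le:conc}
With high probability, all of the following hold.
\begin{enumerate}
\item[(a)] $|\lambda-1|\le\eta^2$, $\|A\|\le2\sqrt m$, $\spn z\le\eta^2$ and $\spn{\hat x_0}\le\eta^2$.
\item[(b)] $\|n^{-1}A_SA_S^*-I\|\le\eta^2$ whenever $|S|\le2L$.
\item[(c)] $\|P-\bar P\|\le\eta^2$.
\item[(d)] If $\|x\|\le3$, then fewer than $L$ indices satisfy $|x[j]|>K$, and $\|B_x-\bar M_x\|\le\eta^2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
There are at most $\exp(Cn\alpha^{-1/5}\log\alpha)$ sets of size at most $2L$. For one such set, the required bounds on $A_SA_S^*$, $\|A_Sz\|$ and $\|A_S\hat x_0\|$ fail with probability at most $Ce^{-c\eta^4n}$. A union bound and the two standard facts give (a) and (b). If $|x[j]|>K$ on a set $S$ of size $L$, then $\|A_Sx\|^2>20n$, which contradicts (b) when $\|x\|\le3$.

By (a), $\{j:y_j\le Y/2\}\subset\II\subset\{j:y_j\le2Y\}$. So $P$ lies, in the semidefinite order, between the two sums with these deterministic cutoffs. Their expectations are within $Ce^{-cY}$ of $\bar P$. Bernstein's inequality on a $1/4$-net of the sphere gives (c).

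For (d), let $\vartheta$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$ and be linear in between. Then
\[
\mathbf 1_{y_j\le Y/2}\,\vartheta(2|x[j]|/K)\le\mathbf 1_{j\in\II\setminus S(x)}\le\vartheta(|x[j]|/K).
\]
It suffices to treat the two quadratic forms in $h$ obtained from the outer weights. Their expectations are within $C(e^{-cY}+e^{-cK^2})$ of $\bar M_x$. For a unit vector $h$, each summand is at most $4K^2|h[j]|^2$. So a deviation of $\eta^2/10$ has probability at most $2\exp(-c\eta^4\alpha^{3/5}n)$. This allows a union bound over a $1/4$-net for $h$ and an $\alpha^{-1}$-net for $x$, which together have at most $(C\alpha)^{2n}$ points.

Finally, let $\|x-x'\|\le\alpha^{-1}$. All but $L$ indices satisfy $|x[j]-x'[j]|\le K/\alpha$. Each summand is $CK|h[j]|^2$-Lipschitz in $x[j]$, so these indices change the form by at most $CK^2/\alpha$. By (b), the other indices contribute at most $CK^2/\alpha$ too. Since $\|\bar M_x-\bar M_{x'}\|\le C/\alpha$ and $K^2/\alpha\to0$, (d) follows.
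\end{IEEEproof}

The remaining lemmas are stated on the event of Lemma \ref{le:conc}. On this event $\spn h\le2\|h\|$ for all $h$. Also $\|\hat y\|^2=\ip z{Pz}=1+\beta+O(\eta^2)$, so $\rho(x)\le2$. Moreover,
\begin{equation}\label{eq:lower}
M_x\succeq B_x\succeq I/9\quad\text{if }\tfrac12\le\|x\|\le3,\qquad
\|T_hx\|=\|T_xh\|\le C\|h\|\|x\|\quad\text{if }h\in\HH z.
\end{equation}
The second bound follows from (d), because $S(h)$ is empty for a unit vector $h\in\HH z$. Finally, (b) shows that if $f=A_S^*\varphi$ with $|S|\le L$, then
\begin{equation}\label{eq:dual}
\|\varphi\|\le2\|f\|/\sqrt n\qquad\text{and}\qquad|\ip fh|\le2\|f\|\spn h\quad\text{for all }h.
\end{equation}

\begin{lemma}\label{le:step}
If $\frac12\le\|x\|\le3$, then
\[
\|w(x)-\bar w(x)\|\le C(\spn x+\eta^2),\qquad
\spn{w(x)}\le|\mu(x)|\spn x+C(\spn x^2+\eta^2).
\]
\end{lemma}
\begin{IEEEproof}
Write $w=w(x)$ and $S=S(x)$. By (\ref{eq:G}) and (\ref{eq:lower}), $\|w\|\le C$. Put
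\[
f=(M_x-B_x)w=\tfrac1mA_S^*\varphi,\qquad\varphi_j=\re\big(\overline{x[j]}w[j]\big)x[j]\quad(j\in S),
\]
and set $\varphi_j=0$ outside $S$. The normal equation $B_xw+f=Px$ gives $\|f\|\le C$ and
\begin{equation}\label{eq:wf}
w=\bar w-\bar M_x^{-1}f+O(\eta^2).
\end{equation}
Since $\ip fw\ge0$, we deduce from (\ref{eq:dual}) that
\[
c\|f\|^2\le\ip f{\bar M_x^{-1}f}\le\|f\|(2\spn{\bar w}+C\eta^2).
\]
By (\ref{eq:pop}), $\spn{\bar w}\le C(\spn x+\eta^2)$. Thus $\|f\|\le C(\spn x+\eta^2)$, and the first claim follows.

Next, $\bar M_x^{-1}f=\pi_1f-\pi_2\ip xfx$ with $0\le\pi_1,\pi_2\le C$, and $|\ip xf|\le C(\spn x^2+\eta^2)$ by (\ref{eq:dual}). So (\ref{eq:wf}) reads $w+\pi_1f=\mu x+h$ with $\spn h\le C(\spn x^2+\eta^2)$. Let $|S'|\le L$. Lemma \ref{le:conc}(b), applied to $S\cup S'$, gives $A_{S'}f=\frac nm\varphi_{S'}+O(\eta^2\sqrt n)$. Therefore
\[
\Big(\sum_{j\in S'}\big|w[j]+\pi_1\tfrac nm\varphi_j\big|^2\Big)^{1/2}\le\sqrt n\,\big(|\mu|\spn x+C(\spn x^2+\eta^2)\big).
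\]
As $\re(\overline{w[j]}\varphi_j)\ge0$, each term on the left is at least $|w[j]|^2$. This proves the second claim.
\end{IEEEproof}

Put $\sigma_k=\sqrt n/(2\chi_k)$. With high probability,
\begin{equation}\label{eq:sig}
\sigma/4\le\sigma_k\le\sigma\qquad\text{for all }k\le n.
\end{equation}

\begin{lemma}\label{le:noise}
Condition on the data, on all $\chi_i$ and on $x_0,\ldots,x_k$. Suppose that (\ref{eq:sig}) holds, $k\le n$ and $\frac12\le\|x_k\|\le3$. Then, with high probability,
\[
c\sigma\rho(x_k)\le\|\omega_k\|\le C\sigma\rho(x_k),\qquad\spn{\omega_k}\le\eta^2,\qquad|\ip{G(x_k)}{\omega_k}|\le\eta^2.
\]
For every $t>0$ we also have $|z^*\omega_k|^2\le Ct/b$ with probability at least $1-e^{-t}$.
\end{lemma}
\begin{IEEEproof}
The vector $\omega_k$ is centered Gaussian with covariance $\sigma_k^2\rho^2M_{x_k}^{-1}/n\preceq C\sigma^2\rho^2I/n$. This gives the upper bound on its norm and the two bounds on inner products. The operator $M_{x_k}-B_{x_k}$ has rank at most $L$, so at least $n/2$ eigenvalues of $M_{x_k}$ are at most $C$. This gives the lower bound on the norm. For $|S|\le L$, the Gaussian vector $A_S\omega_k/\sqrt n$ has real dimension at most $2L$ and covariance at most $CI/n$. Its norm exceeds $\eta^2$ with probability at most $e^{-c\eta^4n}$, and we take a union bound over $S$.
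\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:escape}}
Let $\Pi=I-zz^*$. We may generate the data so that $z[j]=s_j\xi_j$, where $\xi_j$ is standard Gaussian in $\HH$, $s_j$ is a uniform sign, and all $s_j$, $\xi_j$, $\Pi a_j$ are independent. Let $\mathcal F$ be generated by the variables $\xi_j$, $\Pi a_j$ and $\chi_k$. Then $y$, $\lambda$, $\II$ and $x_0$ are $\mathcal F$-measurable, and $s$ is uniform given $\mathcal F$.

For $x=qz+v$ with $v\in z^\perp$, we compare the step at $x$ with the step at $v$ restricted to $z^\perp$. Let $w^0$ be the least-norm minimizer of $\|T_vw-\hat y\|$ over $w\in z^\perp$, and put
\[
r^0=T_vw^0-\hat y,\qquad\rho^0=\|r^0\|,\qquad G^0=\frac{v+w^0}2,\qquad M^0=\Pi M_v\Pi+\tfrac\beta2\|v\|^2zz^*.
\]
None of these objects depends on $s$. The normal equations give $T_v^\top r^0=Nz$ for a scalar $N\in\HH$. Explicitly,
\[
N=\frac1m\sum_{j=1}^ms_j\psi_j,\qquad\psi_j=\sqrt m\,r_j^0\,v[j]\,\overline{\xi_j},
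\]
and $\psi$ does not depend on $s$ either. Put $\Psi^2=\frac1m\sum_j|\psi_j|^2$. Let $p_{s,k}(x,\cdot)$ and $p_k^0(x,\cdot)$ be the densities of
\[
\mathcal N\Big(G(x),\frac{\sigma_k^2\rho(x)^2}nM_x^{-1}\Big)\qquad\text{and}\qquad
\mathcal N\Big(G^0,\frac{\sigma_k^2(\rho^0)^2}n(M^0)^{-1}\Big).
\]
We study them on the region
\[
\RR=\big\{x:\ |z^*x|\le q_*,\ \ (1+\beta)^{-1/2}\le\|x\|\le1.04,\ \ \spn x\le\eta\big\}.
\]

\begin{lemma}\label{le:eq}
For every $x\in\RR$ we have $\rho(x)\ge1$, $\Psi^2\le C\eta\alpha$ and
\begin{equation}\label{eq:grow}
\tfrac32|q|-C|N|\le|z^*G(x)|\le C(|q|+|N|).
\end{equation}
If (\ref{eq:sig}) holds and $k\le n$, then also
\begin{equation}\label{eq:renyi}
\log\int\frac{p_{s,k}(x,x')^2}{p_k^0(x,x')}\,dx'\le C+Cb(|q|^2+|N|^2).
\end{equation}
\end{lemma}
\begin{IEEEproof}
{\em Step 1: the restricted problem.} We have $\frac12\le\|v\|\le1.04$ and $\spn v\le2\eta$. The vector $\bar w(v)=v/((1+\beta)\|v\|^2)$ lies in $z^\perp$, so Lemma \ref{le:step} gives $|z^*w(v)|\le C\eta$. The vector $w^0$ minimizes $\|T_v(w-w(v))\|$ over $z^\perp$. Comparing it with $\Pi w(v)$ and using (\ref{eq:lower}), we get $\|T_v(w^0-w(v))\|\le C\eta$. Since $\ip{Nz}h=\ip{T_v(w^0-w(v))}{T_vh}$ for $h\in\HH z$, it follows that
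\begin{equation}\label{eq:null}
w^0=\bar w(v)+O(\eta),\qquad|N|\le C\eta,\qquad
(\rho^0)^2=\|\hat y\|^2-\ip{w^0}{Pv}=1+\beta-\frac1{1+\beta}+O(\eta).
\end{equation}

{\em Step 2: the size of $\psi$.} Let $S=S(v)$. Recall that $y_j\le2Y$ on $\II$. The indices outside $S$ contribute at most $2YK^2(\rho^0)^2$ to $\Psi^2$. For $j\in S$ we have $\sqrt m\,r_j^0v[j]=\varphi_j-y_jv[j]$, where $\varphi_j=\re(\overline{v[j]}w^0[j])v[j]$. By (\ref{eq:null}) and the identity $\bar M_v\bar w(v)=\bar Pv$,
\[
\tfrac1mA_S^*\varphi=(M_v-B_v)w^0=Nz+Pv-B_vw^0=O(\eta).
\]
So $\|\varphi\|^2/m\le C\eta^2\alpha$ by (\ref{eq:dual}). Also $\frac1m\sum_{j\in S}y_j^2|v[j]|^2\le CY^2/\alpha$. For large $\alpha$ we obtain
\[
\Psi^2\le CY(K^2+\eta^2\alpha+Y^2/\alpha)\le C\eta\alpha.
\]

{\em Step 3: dependence on $q$.} Put $E=T_x-T_v=T_{qz}$ and $u=w(x)-w^0$. By (\ref{eq:lower}), $\|Eh\|\le C|q|\|h\|\le C|q|\|T_vh\|$ for all $h$. Hence
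\begin{equation}\label{eq:MM}
(1-C|q|)M_v\preceq M_x\preceq(1+C|q|)M_v.
\end{equation}
The residual at $x$ is $T_xw(x)-\hat y=r^0+Ew^0+T_xu$. It is orthogonal to the range of $T_x$, so for every $h$,
\begin{equation}\label{eq:normal}
\ip{Nz}h+\ip{r^0}{Eh}+\ip{Ew^0}{T_xh}+\ip{T_xu}{T_xh}=0.
\end{equation}
Taking $h=u$ gives $\|T_xu\|\le C(|q|+|N|)$. Since $G(x)-G^0=(qz+u)/2$, we conclude that
\begin{equation}\label{eq:mean}
\|T_v(G(x)-G^0)\|+|\rho(x)-\rho^0|\le C(|q|+|N|).
\end{equation}
Together with (\ref{eq:null}) and $z^*G^0=0$, this gives $\rho(x)\ge1$ and the upper bound in (\ref{eq:grow}).

{\em Step 4: growth along $z$.} For a unit vector $h\in\HH z$ and any $h'$,
\begin{equation}\label{eq:star}
\big|\ip{h'}{M_vh}-\tfrac\beta2\|v\|^2\ip{h'}h\big|\le C\eta^2\|T_vh'\|.
\end{equation}
Indeed, $\bar M_vh=\frac\beta2\|v\|^2h$ and $\|B_v-\bar M_v\|\le\eta^2$. The rows in $S$ contribute at most
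\[
\|T_vh'\|\Big(\frac1m\sum_{j\in S}y_j|v[j]|^2\Big)^{1/2}\le C\sqrt{Y/\alpha}\,\|T_vh'\|.
\]
Suppose now that $q\ne0$, and take $h=qz/|q|$ in (\ref{eq:normal}). Then $E=|q|T_h$, $T_hh=\hat y$ and $T_vh=T_hv$. Since $r^0$ is orthogonal to $T_vw^0$, we have $\ip{r^0}{Eh}=-|q|(\rho^0)^2$. Moreover,
\begin{align*}
\ip{Ew^0}{T_xh}&=|q|\ip{w^0}{M_hv}+O(|q|^2)=|q|\Big(\frac\beta{2(1+\beta)}+O(\eta+|q|)\Big),\\
\ip{T_xu}{T_xh}&=\tfrac\beta2\|v\|^2\ip uh+O\big((\eta^2+|q|)(|q|+|N|)\big).
\end{align*}
The first line uses Lemma \ref{le:conc}(d) and (\ref{eq:null}). The second uses Step 3 and (\ref{eq:star}). Inserting the value of $(\rho^0)^2$, we get
\[
\ip uh\ge|q|\Big(\frac{2\beta+3}{(1+\beta)\|v\|^2}-C(\eta+q_*)\Big)-C|N|.
\]
The fraction is at least $7/(3\cdot1.04^2)>2.15$. Since $\ip{G(x)}h=(|q|+\ip uh)/2$, the lower bound in (\ref{eq:grow}) follows.

{\em Step 5: the divergence.} The form $M_v-M^0$ vanishes on $z^\perp\times z^\perp$, so it has real rank at most $4$. By (\ref{eq:star}), it lies between $-C\eta^2M^0$ and $C\eta^2M^0$. In the affine coordinates where $p_k^0(x,\cdot)$ is standard Gaussian, $p_{s,k}(x,\cdot)$ has some mean $\bar m$ and has precision matrix
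\[
W=(\rho^0/\rho(x))^2(M^0)^{-1/2}M_x(M^0)^{-1/2}.
\]
By (\ref{eq:MM}) and (\ref{eq:mean}), $W-I$ is the sum of an operator of rank at most $4$ and norm $O(\eta^2)$ and an operator of norm $O(|q|+|N|)$. Thus
\[
\|W-I\|\le\tfrac14,\qquad\|W-I\|_F^2\le C+Cn(|q|^2+|N|^2).
\]
By (\ref{eq:mean}) and (\ref{eq:sig}), $\|\bar m\|^2\le Cb(|q|^2+|N|^2)$. In an eigenbasis of $W$, with eigenvalues $W_i$, the left side of (\ref{eq:renyi}) equals
\[
\sum_i\Big(\log\frac{W_i}{\sqrt{2W_i-1}}+\frac{W_i\bar m_i^2}{2W_i-1}\Big)\le\|W-I\|_F^2+2\|\bar m\|^2.
\]
This proves (\ref{eq:renyi}).
\end{IEEEproof}

\begin{IEEEproof}[\bf Proof of Theorem \ref{th:escape}]
Put $t=c_0b\theta^2$, where $c_0$ is a small absolute constant. We may assume $t\ge1$, since otherwise (\ref{eq:prob}) is negative for large $C_0$.

Apply Theorem \ref{th:signs} conditionally on $\mathcal F$, with the densities and the map $\psi$ above. Wherever one of the Gaussian laws is degenerate or undefined, replace it by the standard Gaussian law. On the event of Lemma \ref{le:conc} this never happens in $\RR$, so the iterates are unchanged up to their first exit from $\RR$. Outside an event of probability $Ce^{-t}+C_1e^{-c_1n}$, we then have the following:
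\begin{itemize}
\item the conclusions of Lemma \ref{le:conc}, together with (\ref{eq:sig}) and (\ref{eq:bias});
\item the conclusions of Lemma \ref{le:noise}, with $t+k$ in place of $t$, for every $k\le n$ with $\frac12\le\|x_k\|\le3$.
\end{itemize}

Write $q_k=z^*x_k$. We prove by induction on $k\le\min\{\tau,n\}$ that, for a small absolute constant $c_2>0$,
\begin{equation}\label{eq:ind}
\frac{1+c_2\sigma^2}{1+\beta}\le\|x_k\|^2\le1.04^2,\qquad\spn{x_k}\le\eta,
\end{equation}
and that $|q_{i+1}|\ge\frac54|q_i|$ and $|N_i|\le|q_i|$ for all $i<k$. This holds for $k=0$ by Lemma \ref{le:conc}(a). Suppose that it holds for some $k<\min\{\tau,n\}$. Then $x_0,\ldots,x_k\in\RR$.

{\em The norm.} By (\ref{eq:comp}), $(1+\beta)^{-1/2}\le\|\bar G(x_k)\|\le0.8$ when $q_*$ is small. Lemmas \ref{le:step}, \ref{le:noise} and \ref{le:eq} give $\|x_{k+1}\|\le0.8+C(\eta+\sigma)$ and
\[
\|x_{k+1}\|^2=\|G(x_k)\|^2+2\ip{G(x_k)}{\omega_k}+\|\omega_k\|^2\ge\frac1{1+\beta}-C\eta+c\sigma^2.
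\]
As $\eta/\sigma^2$ is small, the first part of (\ref{eq:ind}) persists.

{\em The seminorm.} By (\ref{eq:pop}) and (\ref{eq:ind}), $0\le\mu(x_k)\le(1+c_2\sigma^2)^{-1}$. So Lemmas \ref{le:step} and \ref{le:noise} give
\[
\spn{x_{k+1}}\le\tfrac12(1+\mu(x_k))\eta+C\eta^2\le(1-c\sigma^2)\eta+C\eta^2\le\eta.
\]

{\em The correlation.} Since $|q_0|\ge\theta/2$ and $t\ge1$, the geometric growth gives
\[
t+k\le t(1+k)\le Cc_0b|q_k|^2,\qquad\sum_{i<k}(|q_i|^2+|N_i|^2)\le4|q_k|^2.
\]
By (\ref{eq:renyi}), the bracket in (\ref{eq:bias}) is at most $Cb|q_k|^2$. Therefore
\[
|N_k|^2\le\frac{C\eta\alpha b}m|q_k|^2\le\frac{C\eta}{\sigma^2}|q_k|^2,\qquad
|z^*\omega_k|^2\le\frac{C(t+k)}b\le Cc_0|q_k|^2.
\]
Both factors are as small as we wish. Hence $|N_k|\le|q_k|$, and (\ref{eq:grow}) yields $\frac54|q_k|\le|q_{k+1}|\le C|q_k|$. This completes the induction.

Finally, $t\ge1$ implies $|q_0|^2\ge1/b$ for $c_0\le\frac14$. So $\tau\le C\log b<n$.
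\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:local}}
\begin{IEEEproof}
We work on the event of Lemma \ref{le:conc}, which is unchanged when $z$ is multiplied by a unimodular factor. So we may write $x=z+e$ with $\|e\|=\Delta$ and $\im z^*e=0$. The bound on $M_x$ is (\ref{eq:lower}).

Define $p\in\R^{m+1}$ by $p_j=\mathbf 1_{j\in\II}|e[j]|^2/\sqrt m$ and $p_{m+1}=0$. Then $T_x(z-e)=\hat y-p$. Substituting $w=z-e+2f$ in the least squares problem, we see that $f:=G(x)-z$ minimizes $\|2T_xf-p\|$, and that the minimum is $\rho(x)$. In particular, $\rho(x)\le\|p\|$ and $2\|T_xf\|\le\|p\|$. Also
\[
\|p\|^2\le\max_j|e[j]|^2\cdot\frac{\|Ae\|^2}m\le8n\Delta^4.
\]
This proves the two quadratic bounds.

For the linear bounds we construct a competitor that solves the equations in $S=S(x)$ exactly. Let $h$ be the least-norm solution of
\[
h[j]=\frac{|e[j]|^2}{2|x[j]|^2}\,x[j],\qquad j\in S.
\]
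On $S$ we have $|z[j]|\le\sqrt{2Y}\le\eta^2|x[j]|$, and hence $|h[j]|\le\frac12(1+\eta^2)|e[j]|$. Lemma \ref{le:conc}(b) gives $\|h\|\le(\frac12+C\eta^2)\Delta$. Since $h$ is in the range of $A_S^*$, (\ref{eq:dual}) gives $|\ip xh|\le(2\eta^2+\delta_0)\|h\|$.

Let $p'$ be $p$ with the entries in $S$ set to zero. If $j\in\II\setminus S$, then $|e[j]|\le2K$, so $j\notin S(e/2)$. Consequently,
\[
\|p'\|^2\le4\ip e{B_{e/2}e}\le C(\delta_0^2+\eta^2)\Delta^2.
\]
The vector $2T_xh-p$ vanishes on $S$. Therefore
\[
2\|T_x'f\|-\|p'\|\le\rho(x)\le2\|T_x'h\|+\|p'\|.
\]
By Lemma \ref{le:conc}(d),
\[
\|T_x'f\|^2\ge\big(\tfrac\beta2\|x\|^2-\eta^2\big)\|f\|^2,\qquad
\|T_x'h\|^2\le\big(\tfrac\beta2\|x\|^2+C(\delta_0^2+\eta^2)\big)\|h\|^2.
\]
It follows that $\rho(x)\le C\Delta$ and $\|f\|\le(\frac12+C(\delta_0+\eta))\Delta\le\frac35\Delta$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:main}}
The population map connects the two phases.

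\begin{lemma}\label{le:pop}
There is an absolute constant $k_1$ with the following property. If $\frac12\le\|x\|\le2$ and $|z^*x|\ge q_*$, then $0.57\le\|\bar G^i(x)\|\le1.7$ for all $i\ge1$, and $\dist(\bar G^{k_1}(x),z)\le\delta_0/2$.
\end{lemma}
\begin{IEEEproof}
For $\frac12\le\ell\le2$, the first length in (\ref{eq:comp}) lies in $[3^{-1/2},\frac54]$ and the second is at most $1$. This gives the bounds on the norm. Write $x=qz+v$ with $v\in z^\perp$. By (\ref{eq:pop}),
\[
\ell^2\bar G(x)=\nu v+(1+\nu)qz,\qquad
\nu=\frac{\ell^2}2+\frac{1-(2+\beta)\kappa}{2(1+\beta)}\in\Big[-\frac38,\frac94\Big].
\]
Each step therefore multiplies $\|v\|/|q|$ by $|\nu|/(1+\nu)\le0.7$. Initially this ratio is at most $2/q_*$. Since $1-\kappa\le\|v\|^2/|q|^2$, formula (\ref{eq:comp}) also gives
\[
\big|\|\bar G(x)\|-1\big|\le\frac{(\ell-1)^2}{2\ell}+C\frac{\|v\|}{|q|}\le\frac{|\ell-1|}2+C\frac{\|v\|}{|q|}.
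\]
Thus $\|v\|/|q|\to0$ and $\ell\to1$, uniformly in the starting point.
\end{IEEEproof}

\begin{IEEEproof}[\bf Proof of Theorem \ref{th:main}]
We work on the event used in the proof of Theorem \ref{th:escape}. Then $\tau\le C\log b$, and $x_\tau$ satisfies (\ref{eq:ind}).

Put $\bar x_i=\bar G^i(x_\tau)$ for $i\le k_1$. Each $\bar x_i$ is a combination of $x_\tau$ and $z$ with bounded coefficients, so $\spn{\bar x_i}\le C\eta$. Let $e_i=\|x_{\tau+i}-\bar x_i\|$, so that $e_0=0$ and $\spn{x_{\tau+i}}\le C\eta+2e_i$. The map $\bar G$ is Lipschitz on $\{\frac12\le\|x\|\le3\}$. As long as $e_i\le0.07$, Lemmas \ref{le:step} and \ref{le:noise} give
\[
e_{i+1}\le C(e_i+\eta+\sigma).
\]
Since $k_1$ is absolute, $e_i\le C\sigma$ for all $i\le k_1$. For small $\sigma$, Lemma \ref{le:pop} yields $\dist(x_{\tau+k_1},z)\le\delta_0$.

Write $\Delta_k=\dist(x_k,z)$. For $\tau+k_1\le k\le n$, Theorem \ref{th:local} and Lemma \ref{le:noise} give
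\begin{equation}\label{eq:lin}
\Delta_{k+1}\le(\tfrac35+C\sigma)\Delta_k\le0.7\,\Delta_k.
\end{equation}

To handle all later iterations at once, we use the chi-square moments
\[
\E\|g_k\|^{2n}\le(4n)^n,\qquad\E\chi_k^{-2n}\le((\gamma-4)n)^{-n}.
\]
For $\gamma\ge12$, Markov's inequality shows that $\|g_k\|/\chi_k\le k+1$ for all $k$, except with probability $2^{-n}\sum_k(k+1)^{-2}$. On this event, Theorem \ref{th:local} and Proposition \ref{pr:law} show that $\Delta_k\le\delta_0$ implies
\[
\Delta_{k+1}\le\Gamma_k\Delta_k^2,\qquad\Gamma_k:=C\sqrt n\,(k+1)\ge1/\delta_0.
\]
If $C_0$ is large enough, then (\ref{eq:lin}) gives $2\Gamma_{k_0}\Delta_{k_0}\le\frac12$ for $k_0=\lceil C_0\log b\rceil\le n$. Since $\Gamma_{k+1}\le2\Gamma_k$, induction shows that $\Delta_k\le\delta_0$ and
\[
2\Gamma_{k+1}\Delta_{k+1}\le(2\Gamma_k\Delta_k)^2\qquad\text{for all }k\ge k_0.
\]
Hence $\Delta_k\le2\Gamma_k\Delta_k\le2^{-2^{k-k_0}}$, which is (\ref{eq:main}).
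\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{CL} E. J. Cand\`es and X. Li, ``Solving quadratic equations via PhaseLift when there are about as many equations as unknowns,'' {\em Found. Comput. Math.}, vol. 14, 2014.
\bibitem{NJS} P. Netrapalli, P. Jain, and S. Sanghavi, ``Phase retrieval using alternating minimization,'' in {\em Adv. Neural Inf. Process. Syst.}, 2013.
\bibitem{WF} E. J. Cand\`es, X. Li, and M. Soltanolkotabi, ``Phase retrieval via Wirtinger flow: Theory and algorithms,'' {\em IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{TWF} Y. Chen and E. J. Cand\`es, ``Solving random quadratic systems of equations is nearly as easy as solving linear systems,'' {\em Comm. Pure Appl. Math.}, vol. 70, 2017.
\bibitem{GX} B. Gao and Z. Xu, ``Phaseless recovery using the Gauss-Newton method,'' {\em IEEE Trans. Signal Process.}, vol. 65, 2017; arXiv:1606.08135.
\bibitem{Huang} M. Huang, ``Asymptotic quadratic convergence of the Gauss-Newton method for complex phase retrieval,'' arXiv:2406.09903, 2024.
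\bibitem{HW} M. Huang and T. Wang, ``The Gauss-Newton method for phase retrieval from coded diffraction patterns,'' arXiv:2610.18021, 2026.
\bibitem{DR} J. C. Duchi and F. Ruan, ``Solving (most) of a set of quadratic equalities: Composite optimization for robust phase retrieval,'' {\em Inf. Inference}, vol. 8, 2019.
\bibitem{SQW} J. Sun, Q. Qu, and J. Wright, ``A geometric analysis of phase retrieval,'' {\em Found. Comput. Math.}, vol. 18, 2018.
\bibitem{CCFM} Y. Chen, Y. Chi, J. Fan, and C. Ma, ``Gradient descent with random initialization: Fast global convergence for nonconvex phase retrieval,'' {\em Math. Program.}, vol. 176, 2019.
\bibitem{CPT} K. A. Chandrasekher, A. Pananjady, and C. Thrampoulidis, ``Sharp global convergence guarantees for iterative nonconvex optimization with random data,'' {\em Ann. Statist.}, vol. 51, 2023.
\bibitem{KJW} F. Kova\v cevi\'c, H. C. Ji, D. Wu, M. Soltanolkotabi, and M. Mondelli, ``Full-batch gradient descent outperforms one-pass SGD: Sample complexity separation in single-index learning,'' arXiv:2602.02431, 2026.
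\bibitem{CSX} Y. Chen, Y. Shen, and X. Xu, ``Approximate message passing with random initialization for phase retrieval,'' arXiv:2608.01654, 2026.
\bibitem{RZ} D. Russo and J. Zou, ``How much does your data exploration overfit? Controlling bias via information usage,'' {\em IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{PJL} A. Pensia, V. Jog, and P.-L. Loh, ``Generalization error bounds for noisy, iterative algorithms,'' in {\em Proc. IEEE ISIT}, 2018.
\bibitem{Sar} T. Sarl\'os, ``Improved approximation algorithms for large matrices via random projections,'' in {\em Proc. IEEE FOCS}, 2006.
\bibitem{PW} M. Pilanci and M. J. Wainwright, ``Newton sketch: A near linear-time optimization algorithm with linear-quadratic convergence,'' {\em SIAM J. Optim.}, vol. 27, 2017.
\bibitem{Jin} C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan, ``How to escape saddle points efficiently,'' in {\em Proc. ICML}, 2017.
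\bibitem{Mui} R. J. Muirhead, {\em Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{Ver} R. Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' in {\em Compressed Sensing: Theory and Applications}. Cambridge Univ. Press, 2012.
\end{thebibliography}
\end{document}
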